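# Decoupled training of ReLU networks with re-computation: A logarithmic worst-case threshold for the delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled training saves memory by re-computing activations with weights that have changed since the first forward pass. On a ReLU network, the result may be far from every nearby gradient of the loss, however small the learning rate $\eta$. This paper determines the order of the delay that such training tolerates in the worst case. The network is fixed, and the number of modules $K$ is varied by inserting identity modules. The optimizer is SGD with added Gaussian gradient noise, and the weight predictor moves each weight by $O(K\eta)$. For every such network, time horizon and accuracy, training follows the Clarke gradient flow with high probability when $K\le c\log(1/\eta)$. Conversely, when $C\log(1/\eta)\le K\ll1/\eta$, training of a small residual network stalls at a non-critical point, although the gradient flow reaches zero loss. Re-computation can therefore force a learning rate that is exponentially small in $K$. Finally, with independently sampled batches, a random weight perturbation shared by the two forward passes restores the whole range $K\ll1/\eta$ without storing old weights or computation graphs.

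## 1 Introduction

Backpropagation (BP) processes the layers of a network in a fixed order, so most layers are idle at any moment. Decoupled learning removes these lockings [1] by dividing the network into $K$ modules that work on different batches. The delayed gradient methods DDG [2] and FDG [3] keep the computation graph of every batch in flight. They compute a correct gradient at old weights, as does PipeDream, analysed in [4]. Their memory grows with $K$.

Re-computation avoids storing these graphs. Feature replay [5], diversely stale parameters [6] and the DTRP method of Peng et al. [7] keep only the module inputs and repeat the forward pass when the gradient arrives. The two passes then use different weights, and DTRP adds a weight predictor to reduce the difference. Inconsistent weights are also studied in [8, 9]. The guarantees in [5–7] require Lipschitz gradients, and [7] also assumes that the re-computation error has mean zero. They do not cover the ReLU networks on which these methods are run.

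The theory of nonsmooth training does not close this gap. SGD approaches Clarke critical points when it receives true subgradients [10], including stale ones [11]. Automatic differentiation can return other vectors, and Bolte and Pauwels showed that these create artificial critical points [12, 13]. Ordinary SGD avoids such points because the wrong vectors occur only on a null set [13, 14]. With re-computation, they occur whenever a gate changes between the passes, which can happen in a constant fraction of all steps. A related difficulty arises for BP with shuffled batches, where the nonsmooth guarantee of [15] allows artificial critical points.

This leaves open whether re-computation is harmless on ReLU networks, and at what learning rate. In the setting of the abstract, the contributions are as follows.

- Training follows the gradient flow when $K\le c\log(1/\eta)$, for independent or shuffled batches. For fixed $K$ and suitable step decay, bounded runs approach the Clarke critical set almost surely. No zero-mean assumption is made on the re-computation error (Theorem 1).
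- The logarithm is optimal. On a residual network with four weights, training stalls from an open set of initial weights when $C\log(1/\eta)\le K\ll1/\eta$. This includes DTRP with its own predictor (Theorem 2).
- With independent batches, a shared perturbation removes the restriction and needs no gradient noise (Theorem 3).

Section 2 gives the background and Section 3 describes the algorithms. Section 4 states the theorems, Section 5 presents the example, and Section 6 concludes. All proofs are in the Supporting information.

## 2 Background

A *network* is a finite program with weights $w\in\mathbb R^d$, built from ReLU gates and everywhere-defined $C^2$ operations. The operations are assumed definable in one o-minimal structure [16]. This usual condition admits convolutions, residual connections, max pooling, cross-entropy and absolute error. There are $n$ possible batches, with losses $f_i\ge0$, and $F=\frac1n\sum_if_i$.

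The Clarke subdifferential $\partial F(w)$ is the convex hull of the limits of gradients at points tending to $w$. A point is *critical* if $0\in\partial F(w)$. A *gradient flow* is an absolutely continuous curve with

$$\dot x(r)\in-\partial F(x(r))\quad\text{for almost every }r.\tag{1}$$

Gradient flows describe ordinary SGD at small learning rates [14].

A *pattern* $s$ assigns a bit to each gate. Replacing each gate by multiplication with its bit gives a $C^2$ function $f_{i,s}$. One pattern for each batch gives a *piece* $F_s=\frac1n\sum_if_{i,s_i}$. There are finitely many pieces, and $F$ is a *selection* of them, meaning that it equals one of them at every point [13, 17]. A piece is *active* at $w$ if $F_s(w)=F(w)$.

The set $\partial F(w)$ lies in the convex hull of the gradients of the active pieces [17]. The inclusion can be strict, because a piece can be active at $w$ without agreeing with $F$ on any nearby open set.

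## 3 Decoupled training with re-computation on ReLU networks

### 3.1 The iteration

Let $w_k^t$ be the weights of module $k$ when it performs the backward stage for the $t$th batch, with $w^t=w^0$ for $t<0$. The weight delays in [7] are $\tau_k=2(K-k)-1$ for $k<K$, and $\tau_K=0$.

• **First forward pass:** Module $k$ stores its input. It computes its output with weights $\hat w_k^t$, predicted from $w_k^{t-\tau_k}$.

• **Backward stage:** Module $k$ re-computes its activations from the stored input and $w_k^t$. It then backpropagates the vector received from module $k+1$. The weight gradients of all modules form a vector $g^t$.

• **Update:** With added noise $\xi^t$,

$$w^{t+1}=w^t-\eta_t(g^t+\xi^t).\tag{2}$$

DTRP is the case $\xi^t=0$ with the EMA-Adam predictor. Ordinary BP is the case $K=1$.

### 3.2 What re-computation computes

**Lemma 1:** Let $w,\hat w$ lie in a bounded set and put $\delta=\|\hat w-w\|$. Let $g$ be the vector computed for batch $i$, and let $s$ be the pattern of the re-computed gates. Then

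$$\|g-\nabla f_{i,s}(w)\|\le C\delta,\qquad|f_{i,s}(w)-f_i(w)|\le C\delta,\tag{3}$$

where $C$ depends only on the network, the data and the bounded set.

Thus re-computation differentiates a piece whose value is almost right. The gradient of that piece may still be wrong by a constant.

### 3.3 Shared perturbation

The following modification makes a change of gate between the passes unlikely.

**Algorithm 1: Re-computation with a shared perturbation of radius $\nu$.** For each batch $t$:

1. Draw an independent vector $\zeta^t$ uniformly from the unit ball of $\mathbb R^d$.
2. Run the first forward pass at $\hat w^t+\nu\zeta^t$.
3. Run the backward stage at $w^t+\nu\zeta^t$.
4. Apply (2) to $w^t$.

This is randomized smoothing [18], which was used for acceleration in pipelines in [19]. As in [20], the perturbation can be regenerated from a seed and need not be stored.

### 3.4 Comparison with FDG

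FDG performs ordinary BP at the stale weights, so its gates are consistent. Table 1 compares the methods. The first row follows from a standard argument recalled in S1.6.

**Table 1.** Ranges in which training follows the gradient flow as $\eta\to0$, for a fixed network, independent batches and Gaussian gradient noise.

| Method | Stores old graphs | Guaranteed range |
|---|---|---|
| FDG | yes | $K=o(1/\eta)$ |
| Re-computation | no | $K=o(\log(1/\eta))$, with optimal order |
| Algorithm 1 | no | $K=o(1/\eta)$ |

## 4 Convergence analysis

**Assumption 1:** The network and data are fixed and as in Section 2. The number $K$ may be increased by inserting identity modules, which only add delay. Constants may depend on the network and data, but not on $K$ or $\eta$.

**Assumption 2:** The prediction $\hat w^t$ is determined by the run before batch $t$, and for a constant $D$,

$$\|\hat w_k^t-w_k^{t-\tau_k}\|_\infty\le D\tau_k\eta_t.\tag{4}$$

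Taking $D=0$ gives training without prediction. The EMA-Adam predictor of [7] satisfies (4), with or without its delay regulator. Indeed, Cauchy–Schwarz bounds each coordinate of the Adam direction by $[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$.

**Assumption 3:** Batches are either *independent* and uniform, or *shuffled*. In the shuffled case, each epoch uses all $n$ batches in an arbitrary order fixed at its start. Each $\xi^t$ has law $N(0,\sigma^2I)$ and is independent of $g^t$ and the earlier run. The level $\sigma$ is fixed.

Let $W(r)$ interpolate the iterates linearly, with $w^t$ placed at time $\sum_{j<t}\eta_j$. Define

$$\mathrm{dist}_T=\inf_x\ \max_{0\le r\le T}\|W(r)-x(r)\|,\tag{5}$$

where $x$ ranges over the gradient flows from $w^0$. The learning rate is constant except in Theorem 1(b).

**Theorem 1:** Let Assumptions 1 to 3 hold with $\sigma>0$.

(a) For every $w^0$, $T$ and $\epsilon>0$, there is $c>0$ such that $K\le c\log(1/\eta)$ implies

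$$\mathbb P(\mathrm{dist}_T>\epsilon)=O(\eta).$$

(b) Fix $K$. Let stage $j$ consist of $N_j$ steps, in whole epochs, at learning rate $2^{-j}\eta_0$. Suppose that $2^{-j}N_j\to\infty$ and $\log N_j=O(j)$. Then, almost surely on the event that the iterates are bounded, $F(w^t)$ converges and every accumulation point is critical.

**Theorem 2:** For every $D\ge0$ and $\sigma\ge0$, there are a residual ReLU network with four weights, three training examples, a nonempty open set $\mathcal O$ and a constant $C$ with the following properties. For each $w^0\in\mathcal O$, there is a point $w^\dagger$ with

$$F(w^\dagger)=3,\qquad\operatorname{dist}(0,\partial F(w^\dagger))\ge1,$$

such that:

(a) Every gradient flow from $w^0$ reaches zero loss in finite time.

(b) Use independent batches of one example and any predictor satisfying Assumption 2. If $\eta\to0$, $K\ge C\log(1/\eta)$ and $K\eta\to0$, then for every $T\ge1$,

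$$\max_{1\le r\le T}\|W(r)-w^\dagger\|\to0\quad\text{in probability}.$$

(c) With full batches and $\sigma=0$, the conclusion of (b) holds for every fixed $K\ge502$.

For this network and $\sigma>0$, the transition between success and failure therefore occurs at $\eta=e^{-\Theta(K)}$. Part (c) shows that Theorem 1 is false without noise.

**Theorem 3:** Let Assumptions 1 to 3 hold with independent batches and any $\sigma\ge0$. If $\nu\to0$ and $K\eta/\nu\to0$, then Algorithm 1 satisfies $\mathrm{dist}_T\to0$ in probability for every $w^0$ and $T$. In particular, $\nu=\sqrt{K\eta}$ works whenever $K\eta\to0$.

Theorem 1 rests on a general result about inexact differentiation. Let $\Phi$ be a Lipschitz selection of finitely many $C^1$ functions $\Phi_s$ on $\mathbb R^d$. Fix a constant $G$ and a positive function $q$. An *$(\eta,\mu)$-run* is a sequence

$$w^{t+1}=w^t-\eta(d^t+e^t)$$

adapted to a filtration $(\mathcal F_t)$, where $d^t,e^t$ are $\mathcal F_{t+1}$-measurable and satisfy the following conditions.

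- **(R1)** $\|d^t\|\le G$. For some $s$, both $|\Phi_s(w^t)-\Phi(w^t)|$ and $\|d^t-\nabla\Phi_s(w^t)\|$ are at most $\mu$.
- **(R2)** $\mathbb E[e^t\mid\mathcal F_t]=0$ and $\mathbb E[\exp(\|e^t\|^2/G^2)\mid\mathcal F_t]\le2$.
- **(R3)** $\mathbb P(\|d^t+e^t+\omega\|\le\gamma\mid\mathcal F_t)\ge q(\gamma)$ for every unit vector $\omega$ and every $\gamma>0$.

An event has *overwhelming probability* if it fails with probability $O(\eta^a)$ for every $a$, uniformly over the runs.

**Proposition 1:** For every compact set $Q$, horizon $T$ and $\epsilon>0$, there is $c>0$ such that the following holds. If $\mu\le c\eta\log(1/\eta)$, then with overwhelming probability an $(\eta,\mu)$-run starting in $Q$ stays, on $[0,T]$, within $\epsilon$ of a gradient flow of $\Phi$ starting in $Q$.

The pieces in (R1) may be chosen by an adversary. The main idea is that wrong gradients can hold the run only near finitely many levels of a tilted loss. Noise carries the run through all of these levels with probability $e^{-O(1+\mu/\eta)}$. Escape by noise and exponential exit times are classical ideas [21, 22]. The reduction to finitely many levels is what makes them apply to arbitrary intersections of kinks.

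## 5 A network on which training stalls

The network of Theorem 2 has weights $(\varphi,\theta,a,b)$. On input $(x_1,x_2)$ it computes

$$z=\varphi x_1+\theta x_2,\qquad z'=z+a\,\mathrm{ReLU}(z),\qquad z''=z'+b\,\mathrm{ReLU}(z').\tag{6}$$

Module 1 computes $z'$. Module $K$ computes $z''$ and the loss, which is three times the absolute error. The other modules are identities. With $B=10^6(1+D)$, the examples are

$$(1,1)\mapsto-1,\qquad(B,0)\mapsto-B,\qquad(0,-2)\mapsto-4.$$

Put $u=1+a$ and $v=1+b$, and from now on let $z=\varphi+\theta$. For $\varphi<0<\theta$ and $u>0$,

$$F=|1+\psi(z)|+B|\varphi+1|+2|2-\theta|,\qquad\psi(z)=\begin{cases}z,&z\le0,\\uvz,&z>0.\end{cases}\tag{7}$$

The set $\mathcal O$ is given by

$$\varphi\in(-1.2,-1.1),\quad\theta\in(0.6,0.7),\quad u\in(40,41),\quad v\in(0.01,0.02),$$

and $w^\dagger=(-1,1,a^0,b^0)$.

The delay makes $\varphi$ oscillate about $-1$ with amplitude of order $K\eta$, as in a delayed relay [23]. Near $w^\dagger$, this oscillation repeatedly changes the sign of $z$ between the passes. The true slopes of $\psi$ are $1$ and $uv<1$. When only the re-computed gate is open, however, the computed slope is $u>39$. This creates a barrier of width proportional to $K\eta$ that is absent from the loss.

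## 6 Conclusion

For a fixed ReLU network trained with Gaussian gradient noise and a predictor satisfying (4), the worst-case delay tolerated by re-computation has order $\log(1/\eta)$. Stored graphs, or a shared perturbation, tolerate every delay $o(1/\eta)$ with independent batches.

The results are asymptotic and their constants depend on the network. The example has bias-free residual blocks of width one, so it does not show that typical wide networks stall. How often such barriers occur in practice remains open.

## Supporting information

### S1.1 Two standard facts

For a locally Lipschitz selection $\Phi$, let $A(w)$ be the set of active pieces. Let $p(w)$ be the point of least norm in the *affine* hull of $\{\nabla\Phi_s(w):s\in A(w)\}$.

**Lemma 2** (cf. [12, 13, 24]).

(a) Suppose that $x_j\to x$ uniformly and $x_j(r)=x_j(0)-\int_0^rv_j+o(1)$, with the $v_j$ uniformly bounded. If $\operatorname{dist}(v_j(r),\mathcal C(r))\to0$ for compact convex sets $\mathcal C(r)$, then $\dot x(r)\in-\mathcal C(r)$ almost everywhere.

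(b) Along a Lipschitz curve $x$, almost everywhere, $(\Phi\circ x)'=\langle\nabla\Phi_s(x),\dot x\rangle$ for all $s\in A(x)$. If also $-\dot x$ lies in the convex hull of the active gradients, then $\dot x=-p(x)$ and $(\Phi\circ x)'=-\|\dot x\|^2$.

*Proof.* In (a), $v_j\to-\dot x$ weakly in $L^2$, and Mazur's lemma gives the claim. In (b), the Lipschitz function $(\Phi-\Phi_s)\circ x$ has derivative zero almost everywhere on its zero set. Hence $\dot x$ is orthogonal to all differences of active gradients. The only point of their affine hull with this property is $p(x)$. ∎

In particular, Cauchy–Schwarz and $F\ge0$ show that every gradient flow of $F$ satisfies

$$\|x(r)-x(0)\|\le\sqrt{rF(x(0))}.\tag{8}$$

### S1.2 Proof of Lemma 1

The values re-computed in module $k$ are the ordinary values of the network at the weights

$$(\hat w_1,\dots,\hat w_{k-1},w_k,\dots,w_K).\tag{9}$$

They are therefore within $O(\delta)$ of the ordinary values at $w$. If the bit of a gate in $s$ differs from its ordinary bit at $w$, then the ordinary input of that gate is $O(\delta)$. So, at every gate, multiplying the ordinary input by the bit in $s$ gives the ordinary output up to $O(\delta)$.

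By induction along the program, all values of the network with frozen pattern $s$ at $w$ are within $O(\delta)$ of the ordinary values. This proves the second inequality in (3). These values are then also within $O(\delta)$ of the re-computed ones.

The vectors $g$ and $\nabla f_{i,s}(w)$ are given by the same polynomial in the bits and the first derivatives of the smooth operations, evaluated at these two sets of values. This proves the first inequality. ∎

### S1.3 Proof of Proposition 1

Call $w$ *artificial* if $p(w)\notin\partial\Phi(w)$.

**Lemma 3:** Let $w^\circ$ be artificial, $p^\circ=p(w^\circ)$ and $H=\Phi-\langle p^\circ,\cdot\rangle$. There are an open ball $U\ni w^\circ$ and constants $\kappa,c>0$ with the following property. If $\mu\le c\eta\log(1/\eta)$, then with overwhelming probability

$$H(w^j)-H(w^i)\le-\kappa\eta(j-i)+\sqrt\eta\tag{10}$$

for all $i\le j\le T/\eta$ such that $w^i,\dots,w^j\in U$.

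*Proof.* Let $L\ge1$ be a Lipschitz constant of $H$. For $s\in A(w^\circ)$, put $H_s=\Phi_s-\langle p^\circ,\cdot\rangle$ and $h_s=\nabla H_s(w^\circ)$. The definition of $p^\circ$ gives $\langle h_s,p^\circ\rangle=0$.

For each $I\subseteq A(w^\circ)$ with $0\in\operatorname{conv}\{h_s:s\in I\}$, fix convex coefficients with $\sum_{s\in I}\alpha_sh_s=0$. Define the *level*

$$\lambda_I=\sum_{s\in I}\alpha_sH_s.$$

There are finitely many levels, and each has zero gradient at $w^\circ$. Choose $c_0>0$ such that every other nonempty $I$ satisfies $\operatorname{dist}(0,\operatorname{conv}\{h_s:s\in I\})^2\ge c_0$.

A *block* consists of $m$ consecutive steps and has duration $\Delta=m\eta$. Put $\Gamma=LG+1$. Call a block *exposed* if $|H-\lambda_I|<\Gamma\Delta$ at its starting point for some level.

**Step 1: descent away from the levels.** There is $\rho>0$ with the following property. Suppose that a block is not exposed and starts within $\rho$ of $w^\circ$. Suppose also that

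$$\Delta\le\rho,\qquad m\ge1/\rho,\qquad\mu\le\rho\Delta,$$

and that all partial sums of $e^t$ in the block have norm at most $\rho m$. Then $H$ decreases by at least $c_0\Delta/2$ over the block.

If not, take counterexamples with $\rho\to0$ and starting points $w$. Rescale each block to the time interval $[0,1]$, subtract $w$, and divide by $\Delta$. Along a subsequence, the paths converge uniformly to a $G$-Lipschitz curve $x$ with $x(0)=0$. Along a further subsequence, locally uniformly in $y$,

$$\frac{H(w+\Delta y)-H(w)}\Delta\to\Psi(y),\qquad\frac{H_s(w+\Delta y)-H(w)}\Delta\to\beta_s+\langle h_s,y\rangle,$$

where $\beta_s\in[-\infty,\infty]$.

Pieces outside $A(w^\circ)$ stay a fixed distance from $\Phi$ near $w^\circ$. Thus $\Psi$ is an $L$-Lipschitz selection of the affine functions with finite $\beta_s$. Let $I(r)$ be its active set at $x(r)$.

Since $\mu/\Delta\to0$, (R1) and Lemma 2(a) give

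$$\dot x=-p^\circ-\bar h,\qquad\bar h\in\operatorname{conv}\{h_s:s\in I(r)\}.$$

The first part of Lemma 2(b) then gives $(\Psi\circ x)'=\langle\bar h,\dot x\rangle=-\|\bar h\|^2$.

If $I(r)$ defined a level, we would have

$$\Psi(x(r))=\sum_{s\in I(r)}\alpha_s\beta_s=\lim\frac{\lambda_{I(r)}(w)-H(w)}\Delta.$$

The right side has absolute value at least $\Gamma$, while the left side has absolute value at most $LG$. Hence $\|\bar h\|^2\ge c_0$ almost everywhere. This gives $\Psi(x(1))\le-c_0$, a contradiction.

**Step 2: descent by noise.** Since $0\notin\partial H(w^\circ)$, there are a unit vector $\omega$ and $\gamma\in(0,1)$ such that

$$H(w+r\omega)\le H(w)-2\gamma r$$

for $w$ near $w^\circ$ and small $r>0$. Call a block *steered* if $\|d^t+e^t+\omega\|\le\gamma/L$ at each of its steps. By (R3), this has conditional probability at least $q_0^m$, where $q_0=q(\gamma/L)$. Near $w^\circ$, a steered block moves by at most $2\Delta$ and lowers $H$ by at least $\gamma\Delta$.

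Put $\kappa=\min(\gamma,c_0/4)/3$, and let $U$ be the open ball of radius $\rho$ about $w^\circ$. Decrease $\rho$ so that the preceding statement holds for blocks starting in $U$ with $\Delta\le\rho$, and so that each level is $\kappa/(2G+2)$-Lipschitz on $U$. Redefine the levels outside $U$ so that they have this Lipschitz constant everywhere.

Take $m=m_0+\lceil\mu/(\rho\eta)\rceil$, where $m_0\ge1/\rho$ is a large constant. Then $\Delta\le\rho$ for small $\eta$.

By (R2), $\mathbb E[\|e^t\|^2\mid\mathcal F_t]\le G^2$. The displacement of a block, divided by $\Delta$, therefore has conditional second moment at most $4G^2$. By Doob's inequality, the noise condition of Step 1 fails with probability at most $G^2/(\rho^2m)$. For large $m_0$, Cauchy–Schwarz now shows that an unexposed block starting in $U$ lowers $H$ by at least $c_0\Delta/4$ in conditional expectation.

**Step 3: passing all levels.** Start at any step, condition on the past, and divide the run into blocks. Stop at the first block boundary outside $U$ or beyond the horizon. Let $Y_j$ and $Z_j^I$ be the values of $H/\Delta$ and $(H-\lambda_I)/\Delta$ at boundary $j$.

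Let $\mathbb Q$ be the law obtained by conditioning each exposed block, given its past, to be steered. Under $\mathbb Q$ and before stopping, the increments of $Y$ and of each $Z^I$ have conditional mean at most $-2\kappa$. Their conditional second moments are bounded by a constant $V$ independent of $m$.

For a martingale with $M_0=0$ and increments of variance at most $V$, the Hájek–Rényi–Chow inequality gives

$$\Pr(\exists j:M_j\ge R+\kappa j)\le\sum_{j\ge1}\frac V{(R+\kappa j)^2}\le\frac V{\kappa R}.$$

Apply this to the martingale part of $Y$. Apply it also to that of each $Z^I$, from its first visit to $(-\Gamma,\Gamma)$. For a large constant $R$, the following two statements hold together with $\mathbb Q$-probability at least $1/2$:

$$Y_j\le Y_0+R-\kappa j\quad\text{until stopping},\tag{11}$$

and each $Z^I$ visits $(-\Gamma,\Gamma)$ at most $1+(2\Gamma+R)/\kappa$ times.

On this event, the number of exposed blocks is at most a constant $C_1$. Undoing the conditioning costs a factor of at least $q_0^m$ for each of them. Thus (11) has probability at least

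$$\tfrac12q_0^{mC_1}\ge\eta^{1/10}$$

under the original law, provided that $c$ and $\eta$ are small.

**Step 4: restarting.** Whenever (11) fails, restart Step 3 at that boundary. The number of restarts is dominated by a geometric variable with success probability $\eta^{1/10}$. With overwhelming probability there are at most $\eta^{-1/5}$ restarts, and all $\|e^t\|\le\eta^{-1/10}$.

Each restart then adds $O(\Delta\eta^{-1/10})$ to the bound on $H$, as does a final incomplete block. The total error is $O(\eta^{7/10}\log(1/\eta))$, which is at most $\sqrt\eta$ for small $\eta$. A union bound over the starting step proves (10). ∎

*Proof of Proposition 1.* Divide the artificial points into finitely many classes according to $A(w)$ and the dimension of the affine hull of the active gradients. The map $p$ is continuous on each class.

For each artificial $w^\circ$, take $U$ and $\kappa$ from Lemma 3. Shrink $U$ so that

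$$\|p(w)-p^\circ\|\,\|p(w)\|<\kappa\tag{12}$$

for all $w\in U$ in the class of $w^\circ$. Each class is covered by countably many such balls centred in that class. Enumerate all these balls.

Call a realized run from $Q$ *$J$-regular* if $\eta$, $\mu$ and the norms of all partial sums $\eta\sum e^t$ within the horizon are at most $1/J$, and (10) holds for the first $J$ balls. We claim that, for some $J$, every $J$-regular run is within $\epsilon$ of a gradient flow starting in $Q$.

Otherwise, counterexamples with $J\to\infty$ have a uniformly convergent subsequence with a Lipschitz limit $x$. By (R1) and Lemma 2, $\dot x=-p(x)$ almost everywhere.

Fix one of the balls. By (10), $(H\circ x)'\le-\kappa$ at almost every time when $x\in U$. Lemma 2(b) also gives

$$(H\circ x)'=\langle p^\circ-p(x),p(x)\rangle.$$

By (12), this exceeds $-\kappa$ when $x$ lies in $U$ and in the class of its centre. Hence $x$ spends zero time at artificial points. It is therefore a gradient flow, which is a contradiction.

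For this $J$, take the smallest of the first $J$ constants $c$ from Lemma 3. That lemma and Azuma's inequality for sub-Gaussian increments show that a run is $J$-regular with overwhelming probability. ∎

### S1.4 Proof of Theorem 1

(a) Assume $\epsilon<1$. By (8), there is an open ball $\Omega$ containing all points within distance $2$ of the gradient flows from $w^0$ on $[0,T]$. Let $\chi$ be a compactly supported, semialgebraic $C^2$ function equal to $1$ on $\Omega$. Apply Proposition 1 with $\Phi=\chi F$, $\Phi_s=\chi F_s$ and $Q=\{w^0\}$.

Put $\ell=\log(1/\eta)$ and $\mu=c_1\eta\ell$, with $c_1$ small enough for that proposition. Call step $t$ *admissible* if the iterates so far lie in $\Omega$ and $\|\hat w^t-w^t\|\le\mu/C_2$, for a large constant $C_2$. For shuffled batches, also require $w^t$ to be within $\mu/C_2$ of the first iterate of its epoch.

For independent batches, set

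$$d^t=\mathbb E[g^t\mid\mathcal F_t],\qquad e^t=g^t-d^t+\xi^t.$$

Averaging Lemma 1 over the batches gives (R1) at admissible steps. The vector $g^t$ is bounded there, so the Gaussian noise gives (R2) and (R3).

For shuffled batches, treat an epoch as one step of size $n\eta$. Let $d$ and $e$ be its averages of $g^t$ and $\xi^t$. Lemma 1 and the smoothness of the pieces give (R1) at the start of the epoch, and (R2) is immediate. The last noise vector of the epoch is independent of $d$ and of the other noise vectors. Those vectors are bounded with constant probability, which gives (R3).

From the first step or epoch that is not admissible, replace $d$ by the gradient of an active piece of $\Phi$, and keep only the Gaussian part of $e$. This decision precedes the last noise vector of that step or epoch. The modified sequence therefore satisfies (R1) to (R3) throughout. With overwhelming probability, it stays within $\epsilon/2$ of a gradient flow of $F$ from $w^0$.

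With probability $1-O(\eta)$, every sum of at most $2K+n$ consecutive noise vectors within the horizon has norm $O(\sqrt{K\ell})$. While the iterates remain in $\Omega$, (4) then bounds both $\|\hat w^t-w^t\|$ and the movement within an epoch by

$$O\big(\eta(K+\sqrt{K\ell})\big)=O(\sqrt c\,\eta\ell).$$

For small $c$, this is at most $\mu/C_2$. On the intersection of the two events, no inadmissible step occurs and the sequences agree. This proves (a).

(b) Fix a closed ball $Q$, a larger open ball $\Omega$, a horizon and an accuracy. At each epoch boundary where the iterate lies in $Q$, start a modified sequence as in (a). Keep its learning rate constant, and also switch to the modification when the stage ends.

Stage $j$ has $e^{O(j)}$ starting points, and each failure probability is $O(2^{-aj})$ for every $a$. By Borel–Cantelli, all but finitely many modified sequences have the prescribed accuracy.

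Almost surely $\|\xi^t\|=O(\sqrt{\log t})$. If the iterates remain in $Q$, the prediction error and the movement within an epoch are thus $O(2^{-j}\sqrt j)$ in stage $j$. The allowed tolerance has order $2^{-j}j$, so all late steps are admissible.

Apply this to countably many balls, horizons and accuracies. A late time window of fixed length meets at most two stages, and a concatenation of gradient flows is a gradient flow. Hence, almost surely on the event of boundedness, $W$ is uniformly continuous and every locally uniform limit of its shifts to infinity is a gradient flow.

We now use the following result of Benaïm, Hofbauer and Sorin [24, Theorems 4.1 and 4.3, Proposition 3.27]. Suppose that a continuous function decreases along solutions, strictly from points outside a set $\Lambda$, and that its values on $\Lambda$ have empty interior. Then the limit set of a bounded path with the properties just proved lies in $\Lambda$, and the function is constant on that limit set.

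Take the function $\Phi$ and its critical set. Descent follows from Lemma 2(b), and a definable Lipschitz function has finitely many critical values [25]. Since $\Phi=F$ near $Q$, this proves (b). ∎

### S1.5 Proof of Theorem 2

Use the example of Section 5. By (7), $F(w^\dagger)=3$. Every subgradient at $w^\dagger$ has $\theta$-component in $[uv-2,-1]$, so its norm is at least $1$.

**The gradient flow.** Initially $\dot\varphi=B-1$, $\dot\theta=1$, and $u,v$ are constant. The coordinate $\varphi$ stops at $-1$, and the flow reaches $w^\dagger$ before time $0.4$.

From then on $F\le3$, which keeps $\varphi<0<\theta$. The quantity $u^2-v^2$ is conserved, so $u>39$. Thus (7) remains valid.

During the next unit of time, (8) gives $|uv|<100<B$. As long as $1+\psi(z)>0$ and $\theta<2$ during this time, we have $\varphi=-1$, the product $uv$ does not increase, and $\dot\theta\ge1$. One of the two conditions therefore ends within this time. If the first ends, then $F=2(2-\theta)<2$. If the second ends, then $F=1+uv<2$.

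Now $F\ge2|1-z|$ keeps $z$ bounded away from zero, and $|1+uvz|<2$ keeps $uv$ bounded. Every subgradient has the form

$$(\alpha_1uv+B\alpha_2,\ \alpha_1uv-2\alpha_3,\ \alpha_1vz,\ \alpha_1uz),$$

with $\max_i|\alpha_i|=1$ unless $F=0$. Its norm is thus bounded below while $F>0$. Lemma 2(b) proves (a).

**The training dynamics.** Put $\tau=2K-3$. In both (b) and (c) we may assume $\tau\ge1000$. Consider the run until it leaves the box

$$\varphi\in(-1.3,-0.9),\quad\theta\in(0.5,1.1),\quad u\in(39,42),\quad v\in(0,1).$$

Write $\hat z=\hat\varphi+\hat\theta$. The conditional means of the first two coordinates of $g^t$ are $BR+S$ and $S-2$, where

$$R=\operatorname{sgn}(\hat\varphi+1),\qquad S=u^{\mathbf 1\{z>0\}}\,v^{\mathbf 1\{\hat z>0\}}\in(0,42).\tag{13}$$

The other two coordinates are $O(\max(z,\hat z,0))$.

The centred sampling noise plus $\xi^t$ is a sub-Gaussian martingale difference. Consider the event that both of the following hold:

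- Each coordinate of every sum of at most $12\tau$ consecutive noise terms has absolute value at most $\tau$.
- Every partial sum of the noise within the horizon has norm at most $\eta^{-2/3}$.

The first condition fails with probability $O(\tau\eta^{-1}e^{-\tau/C_3})$ for a constant $C_3$. The event therefore has probability tending to one in (b), for large $C$. It always holds in (c). The rest of the proof is deterministic on this event.

Measure time $r$ in units of $\tau$ steps, and put

$$x=\frac{\varphi+1}{B\tau\eta},\qquad y=\frac{\theta-1}{B\tau\eta},\qquad\gamma=\frac1{100}.$$

For $0\le r-r'\le10$, (13) gives

$$\Big|x(r)-x(r')+\int_{r'}^rR\Big|\le\frac\gamma{10},\qquad|y(r)-y(r')|\le\frac\gamma{10},\tag{14}$$

$$B\big(y(r)-y(r')\big)\le\int_{r'}^r(2-S)+1.\tag{15}$$

Prediction changes each rescaled coordinate by at most $D/B$, and one step lasts $1/\tau$. Hence, at time $r$, the signs of $R$, $z$ and $\hat z$ are those of $x(r-1)$, $(x+y)(r)$ and $(x+y)(r-1)$ respectively, whenever the corresponding quantity has absolute value at least $\gamma$.

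**The oscillation.** Call $r_0$ an *upcrossing* if $x(r_0)=-\gamma$ and $x\le-\gamma$ on $[r_0-1.9,r_0]$. Define downcrossings symmetrically.

Initially the mean speed of $\varphi$, in the time scale of $W$, is at least $B-42$, and that of $\theta$ is at most $2$. So $x$ first reaches $-\gamma$ while $\theta<0.8$, and this time is an upcrossing.

At any upcrossing, $R=-1$ on $[r_0-0.9,r_0+1]$. By (14),

$$|x(r_0+s)-s|\le2\gamma\qquad(-0.9\le s\le1).\tag{16}$$

Let $r_1$ be the first time after $r_0+1$ at which $x=\gamma$. Then $x\ge\gamma$ on $[r_0+3\gamma,r_1]$, so $R=1$ on $[r_0+1+3\gamma,r_1]$. By (14),

$$|x(r)-(2-(r-r_0))|\le6\gamma\qquad\text{for }r_0+1\le r\le\min(r_1,r_0+10).$$

It follows that $r_1-r_0\in[2-7\gamma,2+5\gamma]$ and that $r_1$ is a downcrossing. By symmetry, upcrossings recur at intervals of at most $4.1$. Also $|x|\le2$ after the first one.

**The barrier.** Suppose that $|y(r_0)|\le0.1$ at an upcrossing. For $s\in[1/4,3/4]$, (14) and (16) give

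$$(x+y)(r_0+s)>\gamma,\qquad(x+y)(r_0+s-1)<-\gamma.$$

Thus $S=u>39$ for half a unit of time. By (15), the change of $By$ up to the next upcrossing is at most $8.2-19.5+1<0$.

At the first upcrossing $y<-0.1$, and $y$ changes by at most $\gamma/10$ during any cycle. Hence $y<0$ throughout the run.

Consequently $\theta<1$, and $z,\hat z\le O(\tau\eta)$. The weights $a,b$ therefore move by $o(1)$ over the horizon. Whenever $y\le-3$, both gates are closed and $\theta$ has mean increment $\eta$. The bound on the total noise now gives

$$\theta^t=\min(\theta^0+t\eta,1)+o(1)$$

uniformly. Moreover, $\varphi^t$ lies in $[\varphi^0-o(1),-1]$ before the first upcrossing and equals $-1+o(1)$ afterwards. The run never leaves the box, and (b) and (c) follow. ∎

### S1.6 Proof of Theorem 3

Stop the run when it leaves the ball $\Omega$ of S1.4. Until then $g^t$ is bounded. Put $\delta_t=\|\hat w^t-w^t\|$ before stopping and $\delta_t=0$ afterwards. By (2) and (4), $\mathbb E\delta_t=O(K\eta)$.

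For each gate and batch, the set of weights at which the gate is open is definable. Its boundary is therefore null, and it meets every line in a uniformly bounded number of intervals and points [16].

Condition on the past and the batch. By (9), a re-computed gate is the ordinary gate at $w^t+\nu\zeta^t+h$, where $\|h\|\le\delta_t$ and $h$ does not depend on $\zeta^t$. On each line parallel to $h$, the points at which this shift changes the gate have total length $O(\delta_t)$. By Fubini's theorem, some gate changes with probability $O(\delta_t/\nu)$.

Lemma 1 now gives

$$\mathbb E[g^t\mid\mathcal F_t]=\mathbb E_\zeta\nabla F(w^t+\nu\zeta)+O(\delta_t/\nu).$$

The first term lies in the closed convex hull of the subgradients within distance $\nu$ of $w^t$. The accumulated error has expectation $O(TK\eta/\nu)\to0$, and the accumulated martingale noise tends to zero in probability.

By Lemma 2(a) and the upper semicontinuity of $\partial F$, every limit of paths along which these errors vanish is a gradient flow up to stopping. By (8), such a flow stays away from the boundary of $\Omega$, so stopping does not occur in the limit. Compactness gives $\mathrm{dist}_T\to0$ in probability. ∎

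The same closing argument gives the first row of Table 1. With $\sigma>0$, the stale weights of FDG have a density after the first $O(K)$ steps. The conditional mean of its gradient is then almost surely $\nabla F$ at those weights. Their distance from the current weights tends to zero when $K\eta\to0$.
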